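# A NOTE ON SUBDIFFERENTIALS OF COMPOSITE FUNCTIONS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

We prove a subdifferential formula for the composition of a locally Lipschitz function with an arbitrary locally Lipschitz mapping. It holds for the limiting Fréchet subdifferential in Asplund spaces and for the approximate subdifferential in all Banach spaces. It contains an explicit error term, which vanishes for compactly Lipschitzian mappings and is sharp when the range space is separable or reflexive.

## 1. INTRODUCTION

Let $G:X\to Y$ and $g:Y\to\mathbb R$ be locally Lipschitz. The inclusion

$$\partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(G(x_0))}\partial(y^*\circ G)(x_0)\tag{1}$$

is a source of Kuhn–Tucker multipliers for infinite dimensional problems (see [7]). For the approximate subdifferential it was obtained by Ioffe [5] and by Jourani and Thibault [8] under compactness conditions on $G$. Jourani and Thibault [9] then proved it for the limiting Fréchet subdifferential when $G$ is compactly Lipschitzian, $X$ is reflexive and $Y$ has an equivalent Fréchet smooth norm. Mordukhovich and Shao [13] reached all Asplund spaces, with $G$ strictly Lipschitzian (see also [11]), and Mao and Ye [10] have recently given a directional version. The last three works also treat certain non-Lipschitz $g$, which we do not consider.

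All these versions of (1) require some compactness of the difference quotients of $G$, and without it (1) fails even for curves in Hilbert space. The usual substitute in Asplund spaces replaces $\partial(y^*\circ G)(x_0)$ by the normal coderivative [11], but that set can be the whole of $X^*$.

Here we make no compactness assumption. We show that, in arbitrary Banach spaces, formula (1) for the approximate subdifferential always holds in a limiting form (Theorem 3). We then show that it holds at $x_0$ itself up to an explicit error, and that the same is true for the limiting Fréchet subdifferential in Asplund spaces (Theorem 4). The error is at most a constant $\kappa(Y)\le2$ times the product of two measures of noncompactness, one for $g$ and one for $G$. It is zero under the hypotheses of [9] and [13], and in other cases as well. For separable or reflexive $Y$, Section 3 shows that the error is attained and that $\kappa(Y)$ is the best constant.

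In Asplund spaces we follow the scheme of [9] and [13], and what is new is the error estimate and its sharpness. That scheme rests on a fuzzy sum rule which fails in every other Banach space. For Theorem 3 we use instead a finite dimensional penalisation, in the spirit of Ioffe [4], and the minimax theorem. Together they replace $g$ by the support function of a convex set which is small in the weak-star topology.

## 2. SUBDIFFERENTIAL FORMULAE FOR ARBITRARY LIPSCHITZ MAPPINGS

Throughout, $X$ and $Y$ are real Banach spaces and $B_E$ is the closed unit ball of a normed space $E$. Let $f$ be finite at $x\in X$, let $L$ be a subspace of $X$ and let $\varepsilon>0$. We write $x^*\in\delta_L^\varepsilon f(x)$ if $x^*\in X^*$ and

$$\langle x^*,h\rangle\le f(x+h)-f(x)+\varepsilon\|h\|\quad\text{for all small }h\in L.$$

We put $\delta^\varepsilon=\delta_X^\varepsilon$ and $\delta f(x)=\bigcap_{\varepsilon>0}\delta^\varepsilon f(x)$.

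Let $f$ be Lipschitz near $x_0$. The limiting Fréchet subdifferential $\partial_Ff(x_0)$ consists of the $w^*$-limits of sequences $x_n^*\in\delta^{\varepsilon_n}f(x_n)$ with $x_n\to x_0$ and $\varepsilon_n\to0$. Ioffe's approximate subdifferential [4, 5] can be described as follows:

(A) $x^*\in\partial_Af(x_0)$ if and only if, for every finite dimensional $L\subset X$ and every $\varepsilon>0$, there is $x$ with $\|x-x_0\|<\varepsilon$ and $x^*\in\delta_L^\varepsilon f(x)$.

In particular the graph of $\partial_Af$ is norm $\times\,w^*$ closed near $x_0$. We denote by $\partial_C$ the Clarke subdifferential [2].

We use the following facts about locally Lipschitz functions (see [4, 5, 6]). One has $\partial_Ff\subset\partial_Af$, with equality in reflexive spaces, and $\partial_Cf$ is the $w^*$-closed convex hull of $\partial_Af$. For convex $f$ all three are the subdifferential of convex analysis. In every Banach space, $\partial_A(f_1+f_2)\subset\partial_Af_1+\partial_Af_2$. This sum rule gives, for finite dimensional $L$,

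$$\delta_L^\varepsilon f(x)\subset\partial_Af(x)+\varepsilon B_{X^*}+L^\perp.\tag{2}$$

Indeed, if $x^*\in\delta_L^\varepsilon f(x)$ and $K$ is large, then $f-x^*+\varepsilon\|\cdot-x\|+K\,d(\cdot,x+L)$ has a local minimum at $x$.

Recall that reflexive spaces, spaces with a Fréchet smooth norm and finite products of Asplund spaces are Asplund. The dual ball of an Asplund space is $w^*$-sequentially compact. We also need Fabian's fuzzy sum rule (see also [11, Theorem 2.33]).

**THEOREM 1.** [3] *Let $X$ be Asplund, let $f_1$ be Lipschitz near $x$, and let $f_2$ be finite at $x$ and lower semicontinuous near $x$. If $\varepsilon>0$ and $x^*\in\delta^\varepsilon(f_1+f_2)(x)$, then there are $x_j\in x+\varepsilon B_X$ and $x_j^*\in\delta f_j(x_j)$, $j=1,2$, with $\|x^*-x_1^*-x_2^*\|\le2\varepsilon$.*

The next lemma is an elementary form of the fuzzy rules for suprema of Mordukhovich and Nghia [12] and Pérez-Aros [14]. We write $\sigma_C(y)=\sup_{z^*\in C}\langle z^*,y\rangle$.

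**LEMMA 2.** *Let $L\subset X$ be finite dimensional, let $\varepsilon,t>0$, and let $G:X\to Y$ be Lipschitz on $u+tB_L$. Let $C\subset Y^*$ be nonempty, bounded and convex. Suppose that*

$$\langle x^*,h\rangle\le\sigma_C\big(G(u+h)-G(u)\big)+\varepsilon\|h\|\quad\text{for all }h\in tB_L.$$

*Then $x^*\in\delta_L^{3\varepsilon}(z^*\circ G)(x)$ for some $z^*\in C$ and $x\in u+tB_L$.*

**PROOF:** Put $H(h)=G(u+h)-G(u)$. As $H(tB_L)$ is compact and $\sigma_C$ is continuous, there are $z_1^*,\dots,z_m^*\in C$ with $\max_j z_j^*\ge\sigma_C-\varepsilon t/3$ on $H(tB_L)$. Choose $\lambda>0$ with $\lambda^{-1}\log m\le\varepsilon t/3$ and set

$$\psi(y)=\lambda^{-1}\log\sum_{j=1}^m\exp\big(\lambda\langle z_j^*,y\rangle\big).$$

Then $\psi\ge\max_jz_j^*$, and $\psi$ is Fréchet differentiable with all its derivatives in $C$.

The function $\psi(H(h))-\langle x^*,h\rangle+2\varepsilon\|h\|$ is at most $\varepsilon t/3$ at $h=0$ and at least $2\varepsilon t/3$ when $\|h\|=t$. So it attains its minimum over $tB_L$ at an interior point $\bar h$. Put $x=u+\bar h$ and $z^*=\psi'(H(\bar h))$. Since $H$ is Lipschitz, for small $h\in L$ we get

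$$\langle x^*,h\rangle\le\langle z^*,G(x+h)-G(x)\rangle+2\varepsilon\|h\|+o(\|h\|).\qquad\square$$

From now on $G:X\to Y$ is Lipschitz near $x_0$ with constant $k_G$, and $g:Y\to\mathbb R$ is Lipschitz near $y_0:=G(x_0)$ with constant $k_g$. For $v\in X$ and small $\varepsilon>0$ put

$$D_\varepsilon=\overline{\mathrm{co}}^{\,w^*}\bigcup_{\|y-y_0\|<\varepsilon}\partial_Cg(y),\qquad
Q_\varepsilon(v)=\Big\{\frac{G(x+tv)-G(x)}{t}:\|x-x_0\|<\varepsilon,\ 0<t<\varepsilon\Big\}.$$

Thus $D_\varepsilon$ is a $w^*$-compact convex subset of $k_gB_{Y^*}$.

Our first result needs no further hypothesis. Although the sets $D_\varepsilon$ are convexified, neither the subdifferentials on $X$ nor the set containing the limit multiplier are.

**THEOREM 3.** *Let $X$ and $Y$ be Banach spaces, let $G$ be Lipschitz near $x_0$, and let $g$ be Lipschitz near $y_0=G(x_0)$. For every $x^*\in\partial_A(g\circ G)(x_0)$ there are $y^*\in\partial_Ag(y_0)$ and bounded nets such that*

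$$\varepsilon_i\to0,\quad x_i\to x_0,\quad y_i^*\in D_{\varepsilon_i},\quad x_i^*\in\partial_A(y_i^*\circ G)(x_i),\quad y_i^*\xrightarrow{w^*}y^*,\quad x_i^*\xrightarrow{w^*}x^*.$$

**PROOF:** Fix $i=(L,N,\varepsilon)$, where $L\subset X$ and $N\subset Y$ are finite dimensional subspaces. We take $\varepsilon>0$ so small that the constants $k_G$ and $k_g$ are valid on the $\varepsilon$-balls about $x_0$ and $y_0$. By (A) there are $x\in X$ and $t>0$ such that, for all $(h,w)\in tB_L\times tB_N$,

$$\|x+h-x_0\|<\varepsilon,\qquad\|G(x+h)+w-y_0\|<\varepsilon,$$

$$\langle x^*,h\rangle\le g(G(x+h))-g(G(x))+\varepsilon\|h\|.$$

Give $N$ an inner product $(\cdot|\cdot)$ with norm $|\cdot|$, and minimise

$$\Phi_j(h,w)=g(G(x+h)+w)+j|w|^2-\langle x^*,h\rangle+2\varepsilon\|h\|$$

over the compact set $tB_L\times tB_N$. Comparison with $(0,0)$ shows that any minimiser satisfies $\varepsilon\|h\|+j|w|^2\le k_g\|w\|$. Hence the minimisers tend to zero as $j\to\infty$, and we may fix $j$ and an interior minimiser $(\bar h,\bar w)$. Put

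$$u=x+\bar h,\qquad y_i=G(u)+\bar w,\qquad H(h)=G(u+h)-G(u),$$

and define $\ell\in N^*$ by $\ell(s)=-2j(\bar w|s)$.

Choose $\tau>0$ such that, for $h\in\tau B_L$ and $s\in\tau B_N$, the point $(\bar h+h,\bar w-s)$ lies in $tB_L\times tB_N$ and $j|s|^2\le\varepsilon\|s\|$. Comparing the minimiser with this point gives

$$\langle x^*,h\rangle-2\varepsilon\|h\|\le g(y_i+H(h)-s)-g(y_i)+\ell(s)+\varepsilon\|s\|.\tag{3}$$

Consider the bounded convex set

$$C=\{z^*\in D_\varepsilon:\|z^*|_N-\ell\|\le2\varepsilon\}.$$

Taking $h=0$ in (3) and replacing $s$ by $-s$, we see that

$$C\subset\delta_N^{3\varepsilon}g(y_i).\tag{4}$$

Now fix $h\in\tau B_L$. By (3) and Lebourg's mean value theorem [2],

$$\langle x^*,h\rangle-2\varepsilon\|h\|\le\min_{s\in\tau B_N}\ \max_{z^*\in D_\varepsilon}\big\{\langle z^*,H(h)-s\rangle+\ell(s)+\varepsilon\|s\|\big\}.$$

The expression in braces is convex and continuous in $s$, and affine and $w^*$-continuous in $z^*$. Both sets are compact and convex, so the minimax theorem [15] allows us to exchange the two operations. Computing the minimum in $s$, we obtain $z^*\in D_\varepsilon$, depending on $h$, with

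$$\langle x^*,h\rangle-2\varepsilon\|h\|\le\langle z^*,H(h)\rangle-\tau\big(\|z^*|_N-\ell\|-\varepsilon\big)^+.$$

If $(\|x^*\|+2\varepsilon+k_gk_G)\|h\|\le\tau\varepsilon$, this inequality forces $z^*\in C$. Therefore $C$ is nonempty and

$$\langle x^*,h\rangle\le\sigma_C(H(h))+2\varepsilon\|h\|\quad\text{for all small }h\in L.$$

Lemma 2 now provides $y_i^*\in C$ and $x_i$ with $\|x_i-x_0\|<\varepsilon$ and $x^*\in\delta_L^{6\varepsilon}(y_i^*\circ G)(x_i)$. By (2) there is $x_i^*\in\partial_A(y_i^*\circ G)(x_i)$ with $\|(x_i^*-x^*)|_L\|\le6\varepsilon$. Note that $\|x_i^*\|\le k_gk_G$.

Direct the indices by letting $L$ and $N$ increase and $\varepsilon_i:=\varepsilon$ decrease. Then $x_i\to x_0$, $y_i\to y_0$ and $x_i^*\xrightarrow{w^*}x^*$. Along a subnet $y_i^*\xrightarrow{w^*}y^*$ for some $y^*$. Given a finite dimensional $N_0\subset Y$ and $\eta>0$, we have $\|(y_i^*-y^*)|_{N_0}\|\to0$, so (4) shows that eventually $y^*\in\delta_{N_0}^\eta g(y_i)$. Thus $y^*\in\partial_Ag(y_0)$ by (A). $\square$

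To return to a single multiplier we must measure the cost of replacing $y_i^*$ by $y^*$. For $y^*\in\partial_Cg(y_0)$ and $v\in X$ put

$$\gamma(y^*;v)=\inf_{\varepsilon,W}\ \sup\big\{\langle z^*-y^*,d\rangle:z^*\in D_\varepsilon\cap W,\ d\in Q_\varepsilon(v)\big\},$$

where $W$ runs over the $w^*$-neighbourhoods of $y^*$. This number is nonnegative. The corresponding error set is

$$\Gamma(y^*)=\{e^*\in X^*:\langle e^*,v\rangle\le\gamma(y^*;v)\text{ for all }v\in X\}.$$

The following is the main result of this note.

**THEOREM 4.** *Let $G$ be Lipschitz near $x_0$ and let $g$ be Lipschitz near $y_0=G(x_0)$. Suppose that either*

*(a) $X$ and $Y$ are arbitrary Banach spaces and $\partial=\partial_A$, or*

*(b) $X$ and $Y$ are Asplund spaces and $\partial=\partial_F$.*

*Then*

$$\partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(y_0)}\big[\partial(y^*\circ G)(x_0)+\Gamma(y^*)\big].$$

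**PROOF:** Let $x^*\in\partial(g\circ G)(x_0)$. In each case we shall find $y^*\in\partial g(y_0)$, $u^*\in\partial(y^*\circ G)(x_0)$ and nets $\varepsilon_i\to0$, $w_i\to x_0$, $y_i^*\in D_{\varepsilon_i}$ and $e_i^*$ such that

$$y_i^*\xrightarrow{w^*}y^*,\qquad e_i^*\in\partial_C\big((y_i^*-y^*)\circ G\big)(w_i),\qquad e_i^*\xrightarrow{w^*}x^*-u^*.\tag{5}$$

In case (a), take the nets of Theorem 3 and put $w_i=x_i$. The sum rule gives $x_i^*=u_i^*+e_i^*$ with $u_i^*\in\partial_A(y^*\circ G)(x_i)$ and $e_i^*\in\partial_A((y_i^*-y^*)\circ G)(x_i)$. A subnet of the bounded net $(u_i^*)$ has a $w^*$-limit $u^*$, which lies in $\partial_A(y^*\circ G)(x_0)$. This gives (5).

In case (b), choose $x_n\to x_0$, $\eta_n\to0$ and $x_n^*\in\delta^{\eta_n}(g\circ G)(x_n)$ with $x_n^*\xrightarrow{w^*}x^*$. Give $X\times Y$ the sum norm, let $f_1(x,y)=g(y)$, and let $f_2$ be the indicator function of the graph of $G$. Then $(x_n^*,0)\in\delta^{\eta_n}(f_1+f_2)(x_n,G(x_n))$. Theorem 1 yields $y_n\to y_0$, $y_n^*\in\delta g(y_n)$, $x_n'\to x_0$ and $(a_n^*,-b_n^*)\in\delta f_2(x_n',G(x_n'))$ with

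$$\|a_n^*-x_n^*\|\le2\eta_n,\qquad\|b_n^*-y_n^*\|\le2\eta_n.$$

As $G$ is Lipschitz, $a_n^*\in\delta(b_n^*\circ G)(x_n')$. Hence $x_n^*\in\delta^{\theta_n}(y_n^*\circ G)(x_n')$ with $\theta_n=(3+2k_G)\eta_n$. Also $y_n^*\in D_{\varepsilon_n}$ for suitable $\varepsilon_n\to0$, and along a subsequence $y_n^*\xrightarrow{w^*}y^*\in\partial_Fg(y_0)$.

Apply Theorem 1 again, to $y^*\circ G+(y_n^*-y^*)\circ G$. We get $u_n,w_n\to x_0$, $u_n^*\in\delta(y^*\circ G)(u_n)$ and $e_n^*\in\delta((y_n^*-y^*)\circ G)(w_n)$ with $\|x_n^*-u_n^*-e_n^*\|\to0$. Along a further subsequence $u_n^*\xrightarrow{w^*}u^*\in\partial_F(y^*\circ G)(x_0)$, and (5) follows.

Finally, fix $v$, $\varepsilon$ and $W$. Eventually $\|w_i-x_0\|<\varepsilon$ and $y_i^*\in D_\varepsilon\cap W$. By the definition of Clarke's directional derivative we then have

$$\langle e_i^*,v\rangle\le\sup\big\{\langle z^*-y^*,d\rangle:z^*\in D_\varepsilon\cap W,\ d\in Q_\varepsilon(v)\big\}.$$

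Passing to the limit in $i$, and then to the infimum over $\varepsilon$ and $W$, we obtain $x^*-u^*\in\Gamma(y^*)$. $\square$

We next estimate the error by quantities which depend on $g$, $G$ and $Y$ separately. Let $\beta_g$ be the infimum of the numbers $r>0$ for which some $D_\varepsilon$ is covered by finitely many balls of radius $r$. Define $\chi_G(v)$ in the same way from the sets $Q_\varepsilon(v)$, and put

$$\Delta_G=\{e^*\in X^*:\langle e^*,v\rangle\le\chi_G(v)\text{ for all }v\in X\}.$$

Clearly $\beta_g\le k_g$ and $\Delta_G\subset k_GB_{X^*}$.

If $G$ is compactly Lipschitzian as in [9], or strictly Lipschitzian as in [11, 13], then every sequence $d_n\in Q_{1/n}(v)$ has a norm convergent subsequence. This implies $\chi_G=0$, for if $\chi_G(v)>r>0$ we could choose each $d_n$ at distance more than $r$ from its predecessors.

Lastly, let $\kappa(Y)$ be the supremum of $\limsup_i\|z_i^*-z^*\|$ over all nets $(z_i^*)$ in $B_{Y^*}$ having a $w^*$-limit $z^*$. Always $\kappa(Y)\le2$, and Dirac measures show that $\kappa(C[0,1])=2$. For an infinite dimensional Hilbert space $\kappa(Y)=1$.

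**COROLLARY 5.** *In either case of Theorem 4,*

$$\partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(y_0)}\partial(y^*\circ G)(x_0)+\kappa(Y)\,\beta_g\,\Delta_G.\tag{6}$$

*If $Y$ is a Hilbert space, one also has $\Gamma(y^*)\subset(k_g^2-\|y^*\|^2)^{1/2}\Delta_G$.*

**PROOF:** By the definition of $\gamma$ there are nets $\varepsilon_i\to0$, $z_i^*\in D_{\varepsilon_i}$ and $d_i\in Q_{\varepsilon_i}(v)$ with

$$z_i^*\xrightarrow{w^*}y^*,\qquad\langle z_i^*-y^*,d_i\rangle\to\gamma(y^*;v).\tag{7}$$

Let $r>\beta_g$ and $r'>\chi_G(v)$. Along a subnet, $z_i^*\in a^*+rB_{Y^*}$ and $d_i\in b+r'B_Y$ for fixed $a^*$ and $b$. Since $\langle z_i^*-y^*,b\rangle\to0$,

$$\gamma(y^*;v)\le r'\limsup_i\|z_i^*-y^*\|\le r'\kappa(Y)r.$$

This proves (6). In a Hilbert space, expanding the square gives $\limsup_i\|z_i^*-y^*\|^2\le k_g^2-\|y^*\|^2$, which proves the last assertion. $\square$

The error can vanish even when $\beta_g$ and $\chi_G$ are both nonzero. Recall that $Y$ has the Dunford–Pettis property if every weakly null sequence in $Y^*$ tends to zero uniformly on weakly compact subsets of $Y$. The spaces $L^1(\mu)$ and $C(K)$ have this property.

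**COROLLARY 6.** *In either case of Theorem 4, formula (1) holds without error under each of the following conditions:*

*(i) there is a bounded linear operator $T$ on $Y$ such that $\chi_{T\circ G}=0$ and $(I-T)^*D_\varepsilon$ is norm compact for some $\varepsilon>0$;*

*(ii) $Y$ has the Dunford–Pettis property, some $D_\varepsilon$ is weakly compact, and for each $v$ some $Q_\varepsilon(v)$ is relatively weakly compact.*

**PROOF:** Take nets as in (7). Under (i), the preceding argument gives $\langle z_i^*-y^*,Td_i\rangle\to0$. The net $(I-T)^*(z_i^*-y^*)$ is $w^*$-null and eventually lies in a norm compact set, so it is norm null. Hence $\gamma(y^*;v)=0$.

Under (ii), take $\varepsilon$ small enough for both compactness conditions. The restriction operator $R:Y^*\to\ell_\infty(Q_\varepsilon(v))$ sends weakly convergent sequences to norm convergent ones. So $R(D_\varepsilon)$ is norm compact, by the Eberlein–Šmulian theorem. The weak and weak-star topologies agree on $D_\varepsilon$. Thus $Rz_i^*\to Ry^*$ weakly, hence in norm, and again $\gamma(y^*;v)=0$. $\square$

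With $T=I$, condition (i) gives Theorem 3 and Corollary 4 of [9], as well as their Asplund space extension for Lipschitz $g$. In (ii) the condition on $G$ holds for every superposition operator on $L^1(0,1)$ generated by a Lipschitz function, since its difference quotients are dominated by a multiple of $|v|$.

We also obtain a multiplier rule without compactness.

**COROLLARY 7.** *Let $X$ and $Y$ be Banach spaces, let $C\subset Y$ be closed, and let $G$ and $f:X\to\mathbb R$ be Lipschitz near $x_0$, the latter with constant $k_f$. Suppose that $x_0$ is a local minimiser of $f$ on $G^{-1}(C)$ and that $d(x,G^{-1}(C))\le\mu\,d(G(x),C)$ for $x$ near $x_0$. Then, with $r=\mu k_f$, there is $y^*\in r\,\partial_Ad(\cdot,C)(y_0)$ such that*

$$0\in\partial_Af(x_0)+\partial_A(y^*\circ G)(x_0)+\kappa(Y)\,r\,\Delta_G.$$

**PROOF:** Put $g=r\,d(\cdot,C)$, so that $\beta_g\le r$. By exact penalisation [2], $f+g\circ G$ has a local minimum at $x_0$. Apply the sum rule and (6). $\square$

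**EXAMPLE.** Let $X=Y=L^2(0,1)$ and $G(x)=|x|$, and suppose that $Z=\{x_0=0\}$ has positive measure. For any measurable $\sigma$ with values $\pm1$, the difference quotient at $x_0+t\sigma|v|1_Z$ with step $t$ equals $\sigma v$ on $Z$. So $G$ is not compactly Lipschitzian at $x_0$.

On the other hand, all difference quotients are dominated by $|v|$, and outside $Z$ they converge in measure to $(\operatorname{sign}x_0)v$. Hence $\chi_G(v)\le\|v1_Z\|$. By Theorem 4 and Corollary 5, formula (1) holds for every Lipschitz $g$ up to an error $e^*$ which vanishes outside $Z$ and satisfies $\|e^*\|^2+\|y^*\|^2\le k_g^2$.

## 3. SHARPNESS OF THE ERROR TERM

Our construction combines a convex function of the type used by Borwein and Fabian [1] with a curve similar to that of [11, Example 1.35]. For the functions in the next lemma $\partial_F=\partial_A$, and we write $\partial$ for both.

**LEMMA 8.** *Let $y_n^*\xrightarrow{w^*}y^*$ in $Y^*$, and let $(d_n)$ be a bounded sequence in $Y$ with $\langle y^*,d_n\rangle\to a$. Then there are a convex Lipschitz function $\tilde g:Y\to\mathbb R$ and a Lipschitz curve $\tilde G:\mathbb R\to Y$ with $\tilde G(0)=0$ such that*

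*(i) for each $n$, near the origins, the subgradients of $\tilde g$ lie in $C_n:=\overline{\mathrm{co}}^{\,w^*}\{y_m^*:m\ge n\}$ and the quotients $(\tilde G(t')-\tilde G(t))/(t'-t)$ lie in $\overline{\mathrm{co}}\{d_m:m\ge n\}$;*

*(ii) $\partial\tilde g(0)=\{y^*\}$ and $\partial(y^*\circ\tilde G)(0)=\{a\}$;*

*(iii) $\max\partial(\tilde g\circ\tilde G)(0)\ge a+\limsup_n\langle y_n^*-y^*,d_n\rangle$.*

**PROOF:** Put $t_n=1/n!$ and

$$\tilde g(y)=\max\Big\{\langle y^*,y\rangle,\ \sup_n\big(\langle y_n^*,y\rangle-t_n/n\big)\Big\}.$$

Let $\tilde G$ be the primitive, vanishing at $0$, of the function equal to $d_n$ for $t_{n+1}<|t|\le t_n$ and to $d_1$ for $|t|>1$.

Near $0$ the terms of index $m<n$ are smaller than $\langle y^*,y\rangle$. There $\tilde g$ is a supremum of affine functions with slopes in $C_n$, so its subgradients lie in $C_n$. The quotients of $\tilde G$ are averages of its derivative. This proves (i), and (ii) follows because $\bigcap_nC_n=\{y^*\}$ and $\langle y^*,d_n\rangle\to a$.

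Finally, $\tilde g(0)=0$ and $\tilde G(t_n)=t_nd_n+O(t_n/n)$, whence

$$t_n^{-1}\tilde g(\tilde G(t_n))\ge\langle y_n^*,d_n\rangle-O(1/n).$$

Since $\max\partial(\tilde g\circ\tilde G)(0)$ is Clarke's derivative of $\tilde g\circ\tilde G$ at $0$ in the direction $1$, we get (iii). $\square$

Part (a) below says that, in each direction, the error allowed by Theorem 4 does occur for data which obey the same bounds as $g$ and $G$.

**THEOREM 9.** *Let $Y$ be separable or reflexive.*

*(a) Let $G$ be Lipschitz near $x_0$ and $g$ Lipschitz near $y_0$, and let $v\in X$ and $y^*\in\partial_Cg(y_0)$. Then there are a Lipschitz function $\tilde g$ on $Y$, a Lipschitz curve $\tilde G$ with $\tilde G(0)=0$, and $a\in\mathbb R$ such that*

$$\partial\tilde g(0)=\{y^*\},\qquad\partial(y^*\circ\tilde G)(0)=\{a\},\qquad\max\partial(\tilde g\circ\tilde G)(0)=a+\gamma(y^*;v).$$

*Moreover, for each $\varepsilon>0$, near the origins, the subgradients of $\tilde g$ lie in $D_\varepsilon$ and the difference quotients of $\tilde G$ lie in $\overline{\mathrm{co}}\,Q_\varepsilon(v)$.*

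*(b) The constant $\kappa(Y)$ in (6) cannot be replaced by a smaller nonnegative number, even for $X=\mathbb R$.*

**PROOF:** We first note the following. If a point $y^*$ lies in the $w^*$-closure of each of a sequence of uniformly bounded sets $A_n\subset Y^*$, then there are $y_n^*\in A_n$ with $y_n^*\xrightarrow{w^*}y^*$. For separable $Y$ this follows from metrisability. For reflexive $Y$, Kaplansky's theorem allows us to assume that each $A_n$ is countable. We may then work in a separable reflexive subspace of $Y^*$, whose bounded sets are weakly metrisable.

(a) Take $\varepsilon_n\downarrow0$ with $\varepsilon_1$ small. Let $A_n$ be the set of those $z^*\in D_{\varepsilon_n}$ for which $\langle z^*-y^*,d\rangle>\gamma(y^*;v)-1/n$ for some $d\in Q_{\varepsilon_n}(v)$. By the definition of $\gamma$, the point $y^*$ lies in the $w^*$-closure of every $A_n$. Choose $y_n^*\in A_n$ as above, with corresponding $d_n$, and pass to a subsequence along which $\langle y^*,d_n\rangle$ converges.

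Lemma 8 gives all the assertions, with $\ge$ in the formula for the maximum. The inclusions in $D_\varepsilon$ and $\overline{\mathrm{co}}\,Q_\varepsilon(v)$ show that the number $\gamma(y^*;1)$ of the new pair is at most $\gamma(y^*;v)$. So Theorem 4 gives the reverse inequality.

(b) Let $0<c<\kappa(Y)$. Some $y^*$ lies in the $w^*$-closure of $\{z^*\in B_{Y^*}:\|z^*-y^*\|>c\}$, and hence is the limit of a sequence $(y_n^*)$ from this set. Choose $d_n\in B_Y$ with $\langle y_n^*-y^*,d_n\rangle>c$, and pass to a subsequence so that $\langle y^*,d_n\rangle\to a$.

The pair given by Lemma 8 satisfies $\beta_{\tilde g}\le1$ and $\Delta_{\tilde G}\subset[-1,1]$. The union in (6) is $\{a\}$, while the left side contains a number not less than $a+c$. Any admissible constant is therefore at least $c$. $\square$

**REMARK.** Take $Y=\ell_2$ and let $(d_n)$ be its unit vector basis in the construction of $\tilde G$. For every $y^*$ and every $\lambda\in\mathbb R$, the derivative of $(y^*+\lambda d_n)\circ\tilde G$ on $(t_{n+1},t_n)$ tends to $\lambda$. So every value of the normal coderivative of $\tilde G$ at $0$ is $\mathbb R$, and the coderivative chain rule gives no information. Formula (6) gives $\partial_F(g\circ\tilde G)(0)\subset[-\beta_g,\beta_g]$ for every $g$ which is Lipschitz near $0$.
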